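# A Composite Incremental Gradient Method with Optimal Dependence on the Component Smoothness Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth, possibly nonconvex function of an average of $n$ smooth mappings, plus a convex regularizer. The best known sample complexities have order $n+\sqrt n\,L/\epsilon$, where $L$ is the maximum or, at best, the arithmetic mean of the smoothness constants of the components. We give a single-loop incremental method for which $L$ is their power mean of order $2/3$. This mean is never larger than the arithmetic mean, and it can be smaller by a factor of order $\sqrt n$. A restarted variant has a leading term of the same form without knowing the individual constants. For every list of constants, we prove a lower bound for all randomized algorithms that matches this leading term up to an absolute factor. The results also improve the known bounds for ordinary nonconvex finite sums.

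## 1. Introduction

This paper concerns the composite finite-sum problem

$$\underset{x\in\mathbf R^d}{\text{minimize}}\quad \Phi(x)\triangleq f(g(x))+r(x),\qquad g(x)\triangleq\frac1n\sum_{i=1}^n g_i(x).\tag{1}$$

Here $f:\mathbf R^p\to\mathbf R$ and $g_i:\mathbf R^d\to\mathbf R^p$ are smooth, and $r$ is convex. A *sample* is one evaluation of a pair $(g_i(x),g_i'(x))$. We count the samples needed to make the squared norm of the proximal gradient mapping at most $\epsilon$ in expectation.

Write $\ell_f,L_f,\ell_i,L_i,\ell_g$ for Lipschitz constants of $f,f',g_i,g_i',g$, and let $\Delta=\Phi(x^0)-\inf\Phi$. Theorem 1 of Zhang & Xiao (2019a) shows that their C-SAGA method needs

$$O\Big(n+n^{2/3}(\ell_fL_{\max}+\ell_{\max}^2L_f)\Delta/\epsilon\Big)\tag{2}$$

samples with batch size $n^{2/3}$. With batch size one, the factor $n^{2/3}$ becomes $n$.

This bound treats every component as if it were the least smooth one. The constants can be very uneven. In mean-variance portfolio selection, for example, $g_i(x)=(\langle R_i,x\rangle,\langle R_i,x\rangle^2)$ has $L_i=2\|R_i\|^2$, so one volatile period determines $L_{\max}$. We ask how the complexity depends on the whole list $L_1,\dots,L_n$. The answer uses the power means

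$$\langle L\rangle_\alpha\triangleq\Big(\frac1n\sum_{i=1}^nL_i^\alpha\Big)^{1/\alpha},\qquad\text{which satisfy}\qquad \frac{\langle L\rangle_1}{\sqrt n}\le\langle L\rangle_{2/3}\le\langle L\rangle_1\le L_{\max}.\tag{3}$$

### 1.1. Related Work

Zhang & Xiao (2019b) reduced $n^{2/3}$ in (2) to $\sqrt n$ with the CIVR method, which builds on SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Prox-linear methods attain the same order for smooth $f$ (Zhang & Xiao, 2022).

For ordinary finite sums, where $f$ is the scalar identity, importance sampling replaces $L_{\max}$ by $\langle L\rangle_1$ (Horváth & Richtárik, 2019). Combined with the PAGE method, it gives $O(n+\sqrt n\langle L\rangle_1\Delta/\epsilon)$ (Tyurin et al., 2023). This is the best bound we know of in terms of the $L_i$. Bounds that use joint information about the components, such as similarity of their Hessians, are not comparable with ours. For strongly convex problems, accelerated methods achieve a dependence on $\sum_i\sqrt{L_i}$ (e.g., Jin et al., 2022).

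Peng et al. (2026) proved the lower bound $\Omega(n+\sqrt nL\Delta/\epsilon)$ for randomized algorithms when all $L_i$ equal $L$ and $n$ is large enough. Hence the factor $\sqrt n$ cannot be improved for equal constants. Applying their theorem to the $k$ least smooth components gives the coefficient $k^{3/2}L_{(k)}/n$, where $L_{(k)}$ is the $k$-th largest constant. Even for the best $k$, this can fall short of our lower bound by a factor of order $\log^{3/2}n$. We borrow their idea of spreading a hidden direction over all components. Chains of hidden coordinates, flat gates and the bounded radial map come from Carmon et al. (2020).

Our estimator averages a table, as SAG does (Le Roux et al., 2012), but it stores extrapolated entries. Up to scaling, such entries appear inside SARGE (Driggs et al., 2022). The MSVR estimator (Jiang et al., 2022) also amplifies differences to compensate for unsampled blocks. Our analysis rests on the fact that the errors of different entries remain exactly orthogonal when each is refreshed at its own rate.

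### 1.2. Contributions and Outline

Let $c_i=\ell_fL_i+\ell_gL_f\ell_i$. The table lists the coefficient of $\Delta/\epsilon$ in each bound.

| Result | Coefficient of $\Delta/\epsilon$ |
|---|---|
| C-SAGA | $n^{2/3}(\ell_fL_{\max}+\ell_{\max}^2L_f)$ |
| CIVR | $\sqrt n\,(\ell_fL_{\max}+\ell_{\max}^2L_f)$ |
| PAGE with importance sampling ($f$ the identity) | $\sqrt n\,\langle L\rangle_1$ |
| **Theorem 1** (single loop, every $\epsilon$) | $\sqrt n\,\langle c\rangle_{2/3}$ |
| **Theorem 2** (restarted, plus lower-order terms) | $\sqrt n\,\ell_f\langle L\rangle_{2/3}$ |
| **Theorem 3** (lower bound, every list $L_i$) | $\sqrt n\,\ell_f\langle L\rangle_{2/3}$ |

For an ordinary finite sum with $L_i=n/i^2$, importance sampling gives $O(n+\sqrt n\Delta/\epsilon)$, while Theorem 1 gives $O(n+\Delta/\epsilon)$. With equal constants, Theorem 1 has the same order as CIVR.

Section 2 describes the method and Section 3 analyzes it. Section 4 treats the restarted variant, and Section 5 gives the lower bound. The proofs are in the appendices.

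## 2. The Composite Extrapolated SAG Method

Let $F=f\circ g$. For a step size $\eta>0$, define

$$\mathbf{prox}_r^\eta(x)=\arg\min_y\Big\{r(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad \mathcal G(x)=\frac1\eta\Big(x-\mathbf{prox}_r^\eta\big(x-\eta F'(x)\big)\Big).$$

The goal is a point $\bar x$ with

$$\mathbf E\|\mathcal G(\bar x)\|^2\le\epsilon.\tag{4}$$

Given estimates $Y_t$ of $g(x^t)$ and $Z_t$ of $g'(x^t)$, we write

$$\tilde{\mathcal G}_t=\frac1\eta\Big(x^t-\mathbf{prox}_r^\eta\big(x^t-\eta Z_t^Tf'(Y_t)\big)\Big),\qquad \xi_t=Z_t^Tf'(Y_t)-F'(x^t).$$

**Algorithm 1** Composite Extrapolated SAG

1. **Input:** $x^0\in\operatorname{dom}r$, step size $\eta$, probabilities $q_1,\dots,q_n\in(0,1]$.
2. Set $y_i^0=g_i(x^0)$ and $z_i^0=g_i'(x^0)$ for all $i$.
3. **For** $t=0,\dots,T-1$:
   - Let $Y_t=\frac1n\sum_iy_i^t$, $Z_t=\frac1n\sum_iz_i^t$ and $x^{t+1}=x^t-\eta\tilde{\mathcal G}_t$.
   - Put each $i$ in $\mathcal S_t$ independently with probability $q_i$.
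   - Keep the entries with $i\notin\mathcal S_t$. For $i\in\mathcal S_t$, set
$$y_i^{t+1}=g_i(x^t)+\frac{g_i(x^{t+1})-g_i(x^t)}{q_i},\qquad z_i^{t+1}=g_i'(x^t)+\frac{g_i'(x^{t+1})-g_i'(x^t)}{q_i}.\tag{5}$$
4. **Output:** $x^{t_*}$, with $t_*$ uniform on $\{0,\dots,T-1\}$.

An entry stays in the table for about $1/q_i$ iterations, and (5) extrapolates it by that many steps. No full pass is needed after initialization, so a very smooth component can be left alone for a long time.

## 3. Convergence Analysis: Known Constants

Matrices carry the Frobenius norm, as the variance computations for C-SAGA and CIVR also require.

**Assumption 1.**

- Each $g_i$ is differentiable and $\ell_i$-Lipschitz, and $g_i'$ is $L_i$-Lipschitz with $L_i>0$. The average $g$ is $\ell_g$-Lipschitz, where without loss of generality $\ell_g\le\langle\ell\rangle_1$.
- The function $f$ is differentiable and $\ell_f$-Lipschitz with $\ell_f>0$, and $f'$ is $L_f$-Lipschitz.
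- The function $r$ is proper, closed and convex, and $\Delta<\infty$.

With equal constants, this is the setting of Zhang & Xiao (2019a). By the chain rule, $F'$ is Lipschitz with constant

$$L_F=\ell_f\langle L\rangle_1+\ell_g^2L_f\le\langle c\rangle_1.$$

**Theorem 1.** *Suppose Assumption 1 holds. Choose any $s$ with $1\le s\le\sqrt n\,\langle c\rangle_{2/3}/\langle c\rangle_1$, and run Algorithm 1 with*

$$q_i=\min\Big\{1,\ \frac{s\,c_i^{2/3}}{\sum_jc_j^{2/3}}\Big\},\qquad \eta=\frac{s}{7\sqrt n\,\langle c\rangle_{2/3}}.$$

*Then $\mathbf E\|\mathcal G(x^{t_*})\|^2\le10\Delta/(\eta T)$. Consequently, the expected number of samples needed for (4) is*

$$O\big(n+\sqrt n\,\langle c\rangle_{2/3}\,\Delta/\epsilon\big).$$

By (3), the choice $s=1$ is always allowed. The full rate therefore holds with one index per iteration on average, where the C-SAGA bound has a factor $n$.

### 3.1. Outline of Analysis

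Let $\beta_i^t$ be the indicator of $i\in\mathcal S_t$. With $e_i^t=z_i^t-g_i'(x^t)$ and $D_i^t=g_i'(x^{t+1})-g_i'(x^t)$, the update (5) reads

$$e_i^{t+1}=(1-\beta_i^t)e_i^t+\Big(\frac{\beta_i^t}{q_i}-1\Big)D_i^t,\qquad e_i^0=0.\tag{6}$$

The errors $y_i^t-g_i(x^t)$ obey the same recursion with $D_i^t=g_i(x^{t+1})-g_i(x^t)$.

**Lemma 1.** *Let $e_i^t$ satisfy (6), where each $D_i^t$ is any vector determined by $\mathcal S_0,\dots,\mathcal S_{t-1}$. Then $\mathbf E\langle e_i^t,e_j^t\rangle=0$ for $i\ne j$, and*

$$\sum_{t<T}\mathbf E\Big\|\frac1n\sum_ie_i^t\Big\|^2\le\frac6{n^2}\sum_{i:\,q_i<1}\frac1{q_i^2}\sum_{t<T}\mathbf E\|D_i^t\|^2.$$

The exponent $2/3$ arises from minimizing $\sum_ic_i^2/q_i^2$ with $\sum_iq_i$ fixed. The next lemma collects standard proximal gradient estimates (cf. Zhang & Xiao, 2019a, Lemmas 2 and 3).

**Lemma 2.** *For any $x^t\in\operatorname{dom}r$ and any $Y_t,Z_t$,*

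$$\|\mathcal G(x^t)-\tilde{\mathcal G}_t\|\le\|\xi_t\|\le\ell_f\|Z_t-g'(x^t)\|+\ell_gL_f\|Y_t-g(x^t)\|.\tag{7}$$

*If $u=-\alpha\eta\tilde{\mathcal G}_t$ with $\alpha\in[0,1]$, then*

$$\Phi(x^t+u)\le\Phi(x^t)-\|u\|\big(\|\tilde{\mathcal G}_t\|-\|\xi_t\|\big)+\frac{L_F}2\|u\|^2.\tag{8}$$

Theorem 1 follows by summing (8) and applying Lemma 1.

## 4. Convergence Analysis: Unknown Constants

We now replace the $L_i$ by guesses $K_i$, each of which is doubled when a sample refutes it. We also obtain $Y_t$ by integrating the Jacobian estimates. This linearizes the inner mapping, as prox-linear methods do, and makes the $\ell_i$ unnecessary. The method repeats the following round until it stops.

**Algorithm 2** One Round of the Restarted Method

1. **Input:** a point $x^0\in\operatorname{dom}r$, guesses $K_i>0$, step size $\eta$.
2. Set
$$\zeta=\frac{\sqrt\epsilon}{64\ell_f},\qquad\lambda=\frac{20\sqrt n\langle K\rangle_{2/3}}{\zeta},\qquad\rho=\min\Big\{\frac n\lambda,\ \frac{\ell_f}{\ell_gL_f}\Big\},$$
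where $\rho=n/\lambda$ if $\ell_gL_f=0$. Take the least positive integer $\tau$ with $\delta\triangleq\rho/\tau\le\min\{\eta\sqrt\epsilon/16,\ 1/(2\lambda)\}$. Let
$$q_i=\lambda\delta\Big(\frac{K_i^{2/3}}{\sum_jK_j^{2/3}}+\frac1n\Big).$$
3. Set $Y_0=g(x^0)$ and $z_i^0=g_i'(x^0)$ for all $i$.
4. **For** $t=0,\dots,\tau-1$:
   - Let $Z_t=\frac1n\sum_iz_i^t$. If $\|\tilde{\mathcal G}_t\|>\sqrt\epsilon/2$, set $x^{t+1}=x^t-\delta\tilde{\mathcal G}_t/\|\tilde{\mathcal G}_t\|$. Otherwise set $x^{t+1}=x^t$.
   - Set $Y_{t+1}=Y_t+Z_t(x^{t+1}-x^t)$.
   - Draw $\mathcal S_t$ and update the $z_i$ as in Algorithm 1. Flag each $i\in\mathcal S_t$ with $\|g_i'(x^{t+1})-g_i'(x^t)\|>K_i\delta$.
5. Draw $t_*$ uniformly from $\{0,\dots,\tau-1\}$ and compute $\mathcal G(x^{t_*})$ exactly. If $\|\mathcal G(x^{t_*})\|^2\le\epsilon$, **stop** and output $x^{t_*}$.
6. Double $K_i$ for every flagged $i$. Start the next round from whichever of $x^0,x^\tau$ has the smaller value of $\Phi$.

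**Theorem 2.** *Suppose Assumption 1 holds and $\eta\le1/L_F$. For initial guesses $K_i^0>0$, define*

$$\bar K_i=\max\{K_i^0,2L_i\},\qquad M=\sum_i\max\Big\{0,\Big\lceil\log_2\frac{L_i}{K_i^0}\Big\rceil\Big\},\qquad\Gamma=\frac{L_{\max}}{\sqrt n\langle K^0\rangle_{2/3}}.$$

*The restarted method stops almost surely at a point with $\|\mathcal G(\bar x)\|^2\le\epsilon$. Its expected number of samples is*

$$O\Big(n+\frac{\sqrt n\,\ell_f\langle\bar K\rangle_{2/3}\Delta}{\epsilon}+\frac{n\,\ell_gL_f\Delta}{\ell_f\sqrt\epsilon}+n(1+\Gamma)M\Big).\tag{9}$$

*In each of the following cases, $\langle\bar K\rangle_{2/3}=O(\langle L\rangle_{2/3})$.*

1. *If $K_i^0=L_i$, the last term of (9) vanishes.*
2. *If $K_i^0=n^{-3/2}L_{\max}$ for all $i$, the last term is $O(n^3\log 2n)$, independently of $\epsilon$ and $\Delta$.*

In the second case, with $\eta=1/(\ell_fL_{\max}+\ell_g^2L_f)$, the method uses only uniform constants, as C-SAGA does.

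The proof examines one round. Let $\bar J=\frac1\tau\sum_{t<\tau}\|Z_t-g'(x^t)\|$. Call the round *successful* if it stops or if $\Phi(x^\tau)\le\Phi(x^0)-\rho\sqrt\epsilon/16$.

**Lemma 3.** *If $\bar J\le\zeta$, the round is successful with probability at least $3/8$ over the choice of $t_*$.*

Wrong guesses can spoil this condition only if they have a chance of being detected.

**Lemma 4.** *Given all earlier rounds, let $\varphi$ be the probability that some index is flagged. Then $\mathbf P(\bar J\le\zeta)\ge3/4-(1+\Gamma)\varphi$.*

## 5. A Matching Lower Bound

Here an algorithm knows $f$, $r$ and all constants. It may choose indices, query points, its stopping time and its output as arbitrary measurable functions of a random seed and the previous answers.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $n\ge1$ and $L_1,\dots,L_n,\ell_f,\Delta>0$, and let $0<\epsilon\le\ell_f\langle L\rangle_1\Delta/C_0$. There is a finite family of instances of (1), with $p=1$, $f(y)=\ell_fy$, $r\equiv0$ and $x^0=0$, such that:*

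1. *Each instance satisfies Assumption 1 with the given $L_i$, with initial gap at most $\Delta$, and with $\ell_g\le\sqrt{\langle L\rangle_1\Delta/\ell_f}+C_0\sqrt{n\epsilon}/\ell_f$.*
2. *Any algorithm that achieves (4) on all of them uses, on one of them, an expected number of samples at least*
$$\frac{\sqrt n\,\ell_f\langle L\rangle_{2/3}\,\Delta}{C_0\,\epsilon}.$$

These instances have $L_f=0$, so the coefficient in Theorem 1 cannot be improved as a function of $c_1,\dots,c_n$. Theorems 2 and 3 together give the following characterization.

**Corollary 1.** *Fix $L_1,\dots,L_n,\ell_f,L_f,\Delta$ and $\ell_g\ge2\sqrt{\langle L\rangle_1\Delta/\ell_f}$, and leave the dimensions and the $\ell_i$ unrestricted. For all sufficiently small $\epsilon$, the optimal expected sample complexity of (1) is $\Theta(\sqrt n\,\ell_f\langle L\rangle_{2/3}\Delta/\epsilon)$, with absolute constants.*

We do not claim that the lower-order terms in (9) are optimal.

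### 5.1. The Hard Instance

The instance has a clock, a register and a chain of $T$ links. The clock is attracted to the first unfinished link. That link opens only when the register is close to a unit vector that depends on the clock. Component $i$ holds a share $\pi_i$ of this vector, and its share is replaced after $R_i$ units of clock time. All products $\pi_iR_i$ are equal, so no component is more profitable to sample than another.

**Weights.** Define

$$a_i=\frac{L_i}{\sum_jL_j},\qquad\Lambda=\Big(\sum_ia_i^{2/3}\Big)^{3/2}=\frac{\sqrt n\langle L\rangle_{2/3}}{\langle L\rangle_1}\ge1,\qquad w_i=\Big(\frac{a_i}\Lambda\Big)^{2/3}.$$

Then $\sum_ia_i=\sum_iw_i=1$. Let $I=\{i:w_i\le4/\Lambda\}$. For $i\notin I$ we have $a_i=\Lambda w_i^{3/2}\ge2w_i$, so $\sum_{i\in I}w_i\ge1/2$. For $i\in I$, put $\pi_i=w_i/\sum_{j\in I}w_j$ and $R_i=4/(\Lambda w_i)$. Since $\pi_i\le2w_i$,

$$\sum_{i\in I}\pi_i=1,\qquad R_i\ge1,\qquad\frac{\sqrt{\pi_i}}{R_i}\le a_i,\qquad\pi_iR_i\le\frac8\Lambda.\tag{10}$$

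**Gates.** Fix $C^\infty$ functions $\psi,B,G:\mathbf R\to[0,1]$ such that:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$.
- $B=1$ on $[-1,1]$, and $B=0$ outside $(-2,2)$.
- $G=0$ outside $(-1,1)$, and $\sum_{m\in\mathbf Z}G(\omega-m)^2=1$ for all $\omega$.

Such a $G$ is obtained by normalizing a bump function. Let $\kappa(y)=\int_0^yB(\omega/2)\,d\omega$. Then $\kappa(y)=y$ on $[-2,2]$, $0\le\kappa'\le1$, and $|\kappa(y)|\le\min\{4,|y|\}$.

**Variables.** Write $x=(\theta,u,v_1,\dots,v_T)$. The clock $\theta$ is a scalar. The register $u$ has one block in $\mathbf R^N$ for each *label* $(i,m)$, where $i\in I$ and $m$ is an integer modulo $T+8$. Each $v_t$ is also a block in $\mathbf R^N$.

Every block has a *secret* coordinate, and the secrets index the family of instances. Let $u_{i,m}$ be the value of the secret coordinate in block $(i,m)$, and let $\mathbf e_{i,m}$ be its unit vector. Let $j_t$ be the secret of $v_t$, and set

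$$z_t=\frac{(v_t)_{j_t}}{\sqrt{1+\|v_t\|^2}}\quad(1\le t\le T),\qquad z_t=1\quad(t\le0),\qquad z_t=0\quad(t>T).$$

Put $G_{i,m}=G(\theta/R_i-m)$ for $m\in\mathbf Z$. A label is *active* at $\theta$ if $G_{i,m}\neq0$ for one of its representatives $m$. Each $i$ has at most two active labels.

**Components.** Set $P_i=0$ for $i\notin I$, and define

$$
\begin{aligned}
P_i&=-\sqrt{\pi_i}\,R_i\sum_{m\in\mathbf Z}G_{i,m}\,\kappa(u_{i,m}/R_i)\qquad(i\in I),\\
S&=B(\|u\|^2/4)\sum_{i\in I}\sum_{m\in\mathbf Z}\pi_iG_{i,m}^2\,\psi\big(8u_{i,m}/\sqrt{\pi_i}\big),\\
V&=\int_0^\theta\Big(1-2\sum_{t\in\mathbf Z}G(\omega-t)^2\psi(z_t)\Big)d\omega,\\
A_t&=\psi(z_{t+1}+\tfrac14)+\psi(z_{t-1})B(\theta-t)\psi(S).
\end{aligned}
$$

Let $H(u)=\|u\|^2/2$ for $\|u\|\le2$, and $H(u)=2\|u\|-2$ otherwise. For a small absolute constant $\mu\in(0,1]$, let

$$U=H(u)+V-\mu\sum_{t=1}^T(1+z_t)A_t+\frac\mu{10}\sum_{t=1}^T\sqrt{1+\|v_t\|^2}.$$

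Finally, let $h_i=P_i+a_iU$ and $h=\sum_ih_i=U+\sum_iP_i$.

### 5.2. Outline of Analysis

The first lemma checks the regularity of the instance.

**Lemma 5.** *There is an absolute constant $C_1$ such that $h_i'$ is $C_1a_i$-Lipschitz, $\|h'\|\le C_1(\sqrt T+\sqrt n)$, and $h(0)-\inf h\le C_1T$. Each $h_i$ is Lipschitz.*

The second shows that a nearly stationary point must finish the chain.

**Lemma 6.** *If $\mu$ is a sufficiently small absolute constant, then $\|h'(x)\|\le\mu/40$ implies $z_T\ge3/4$.*

The third shows that finishing the chain is expensive.

**Lemma 7.** *Let the secrets be independent and uniform, and let $N$ be sufficiently large. Any algorithm that takes fewer than $\Lambda T/224$ samples of the $h_i$ outputs a point with $z_T\ge3/4$ with probability at most $1/4$.*

Theorem 3 follows by rescaling.

# Appendices

## A. Proof of Lemma 1

Let $\mathbf E_t$ denote expectation given $\mathcal S_0,\dots,\mathcal S_{t-1}$. By (6), $\mathbf E_te_i^{t+1}=(1-q_i)e_i^t$. For $i\ne j$, the vectors $e_i^{t+1}$ and $e_j^{t+1}$ are conditionally independent, so

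$$\mathbf E\langle e_i^{t+1},e_j^{t+1}\rangle=(1-q_i)(1-q_j)\,\mathbf E\langle e_i^t,e_j^t\rangle.$$

Since $e_i^0=0$, all these expectations vanish. Hence $\mathbf E\|\sum_ie_i^t\|^2=\sum_i\mathbf E\|e_i^t\|^2$.

If $q_i=1$, then $e_i^t=0$ for all $t$. Otherwise drop the index $i$. Young's inequality gives $\|e-D\|^2\le(1+q/2)\|e\|^2+(1+2/q)\|D\|^2$, and therefore

$$\mathbf E_t\|e^{t+1}\|^2=(1-q)\|e^t-D^t\|^2+\frac{(1-q)^2}q\|D^t\|^2\le\Big(1-\frac q2\Big)\|e^t\|^2+\frac3q\|D^t\|^2.$$

Taking expectations and summing over $t<T$ yields $\sum_{t<T}\mathbf E\|e^t\|^2\le6q^{-2}\sum_{t<T}\mathbf E\|D^t\|^2$. ∎

## B. Proof of Lemma 2

The first inequality in (7) holds because the proximal operator is nonexpansive. The second follows from

$$\xi_t=(Z_t-g'(x^t))^Tf'(Y_t)+g'(x^t)^T\big(f'(Y_t)-f'(g(x^t))\big),$$

since $\|f'\|\le\ell_f$ and $g'$ has operator norm at most $\ell_g$.

Let $v=Z_t^Tf'(Y_t)$ and $x^+=x^t-\eta\tilde{\mathcal G}_t$. Optimality of $x^+$ gives $\tilde{\mathcal G}_t-v\in\partial r(x^+)$. Hence

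$$\langle v,x^+-x^t\rangle+r(x^+)-r(x^t)\le-\eta\|\tilde{\mathcal G}_t\|^2.$$

By convexity of $r$,

$$\langle v,u\rangle+r(x^t+u)-r(x^t)\le-\alpha\eta\|\tilde{\mathcal G}_t\|^2=-\|u\|\|\tilde{\mathcal G}_t\|.$$

Adding $F(x^t+u)\le F(x^t)+\langle v-\xi_t,u\rangle+\frac{L_F}2\|u\|^2$ proves (8). ∎

## C. Proof of Theorem 1

Let $W=\sum_{t<T}\mathbf E\|\tilde{\mathcal G}_t\|^2$. The choice of $q_i$ gives

$$\sum_{i:\,q_i<1}\frac{c_i^2}{q_i^2}\le\frac{(\sum_jc_j^{2/3})^3}{s^2}=\frac{n^3\langle c\rangle_{2/3}^2}{s^2}.$$

Square (7) and apply Lemma 1 to both tables. Since $\|x^{t+1}-x^t\|=\eta\|\tilde{\mathcal G}_t\|$,

$$\sum_{t<T}\mathbf E\|\xi_t\|^2\le\frac{12\eta^2W}{n^2}\sum_{i:\,q_i<1}\frac{\ell_f^2L_i^2+\ell_g^2L_f^2\ell_i^2}{q_i^2}\le\frac{12}{49}W\le\frac W4.$$

The restriction on $s$ ensures $\eta L_F\le1/7$. Thus (8) with $\alpha=1$ and Young's inequality give

$$\Phi(x^{t+1})\le\Phi(x^t)-\frac{3\eta}7\|\tilde{\mathcal G}_t\|^2+\frac\eta2\|\xi_t\|^2.$$

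Summing, we get $\Delta\ge(\frac37-\frac18)\eta W\ge\eta W/4$. By (7),

$$\sum_{t<T}\mathbf E\|\mathcal G(x^t)\|^2\le2W+\frac W2\le\frac{10\Delta}\eta.$$

The expected number of samples is at most $n+2sT$. Taking $T=\max\{1,\lceil10\Delta/(\eta\epsilon)\rceil\}$ and using $s\le\sqrt n$ completes the proof. ∎

## D. Proof of Lemma 3

Every step has length at most $\delta$, and $g'$ is $\langle L\rangle_1$-Lipschitz. Hence, for $t\le\tau$,

$$\|Y_t-g(x^t)\|\le\sum_{k<t}\Big(\delta\|Z_k-g'(x^k)\|+\frac{\langle L\rangle_1\delta^2}2\Big)\le\rho\Big(\bar J+\frac{\langle L\rangle_1\delta}2\Big).$$

We have $\rho\ell_gL_f\le\ell_f$ and $\ell_f\langle L\rangle_1\delta\le L_F\delta\le\sqrt\epsilon/16$. So (7) gives

$$\frac1\tau\sum_{t<\tau}\|\xi_t\|\le2\ell_f\bar J+\frac{\sqrt\epsilon}{32}\le\frac{\sqrt\epsilon}{16}.\tag{11}$$

Suppose at least half of the steps move. A moving step has the form required in (8), because $\delta\le\eta\|\tilde{\mathcal G}_t\|$. It lowers $\Phi$ by at least $\delta(\sqrt\epsilon/4-\|\xi_t\|)$. By (11), the total decrease is at least $\rho\sqrt\epsilon/8-\rho\sqrt\epsilon/16$, so the round is successful.

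Otherwise, at least half of the steps have $\|\tilde{\mathcal G}_t\|\le\sqrt\epsilon/2$. By (11), at most one eighth of all steps have $\|\xi_t\|>\sqrt\epsilon/2$. By (7), at least $3/8$ of all steps therefore have $\|\mathcal G(x^t)\|\le\sqrt\epsilon$. ∎

## E. Proof of Lemma 4

Let $D_i^t=g_i'(x^{t+1})-g_i'(x^t)$. Call $(t,i)$ a *violation* if $\|D_i^t\|>K_i\delta$. This event is determined before $\mathcal S_t$ is drawn.

Let $\hat D_i^t$ equal zero at violations and $D_i^t$ elsewhere. Let $\hat e_i^t$ solve (6) with inputs $\hat D_i^t$, and put $\hat J=\frac1\tau\sum_{t<\tau}\|\frac1n\sum_i\hat e_i^t\|$. Lemma 1 and Jensen's inequality give

$$\mathbf E\hat J\le\frac1n\Big(6\sum_i\frac{K_i^2\delta^2}{q_i^2}\Big)^{1/2}\le\frac{\sqrt{6n}\,\langle K\rangle_{2/3}}\lambda\le\frac\zeta8.$$

Hence $\mathbf P(\hat J>\zeta/2)\le1/4$.

Let $X$ be the number of violations in the round, and let $\mathcal N$ be the event that no index is flagged. The difference $e_i^t-\hat e_i^t$ solves (6) with inputs $D_i^t-\hat D_i^t$. On $\mathcal N$, such an input is nonzero only when $\beta_i^t=0$, and its norm is at most $L_{\max}\delta$. Therefore

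$$\bar J\le\hat J+XL_{\max}\delta/n\qquad\text{on }\mathcal N.$$

Expose the variables $\beta_i^t$ one at a time, in lexicographic order of $(t,i)$. Decomposing according to the first flag,

$$\varphi=\sum_{t,i}q_i\,\mathbf P\big((t,i)\text{ is a violation and no flag precedes it}\big)\ge\frac{\lambda\delta}n\,\mathbf E[X\mathbf 1_{\mathcal N}].$$

The guesses never decrease, so Markov's inequality gives

$$\mathbf P\big(\mathcal N\text{ and }XL_{\max}\delta/n>\zeta/2\big)\le\frac{2L_{\max}}{\lambda\zeta}\,\varphi\le\Gamma\varphi.$$

A union bound with $\mathbf P(\mathcal N^c)=\varphi$ finishes the proof. ∎

## F. Proof of Theorem 2

An index can be flagged only while $K_i<L_i$. Thus $K_i\le\bar K_i$ throughout, and at most $M$ rounds contain a flag. In every round,

$$\frac1\rho\le\frac1{\rho_*}\triangleq\frac{1280\,\ell_f\langle\bar K\rangle_{2/3}}{\sqrt{n\epsilon}}+\frac{\ell_gL_f}{\ell_f}.$$

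The objective at the starting points never increases. Hence at most $1+16\Delta/(\rho_*\sqrt\epsilon)$ rounds are successful.

By Lemmas 3 and 4, each round satisfies, conditionally on the past,

$$\mathbf P(\text{success})+(1+\Gamma)\mathbf P(\text{flag})\ge\tfrac14.$$

Summing over the rounds that are executed shows that their expected number is at most

$$4\Big(1+\frac{16\Delta}{\rho_*\sqrt\epsilon}+(1+\Gamma)M\Big).$$

In particular, the method stops almost surely. Given the past, a round uses at most $3n+2\tau\sum_iq_i=3n+4\lambda\rho\le7n$ samples in expectation. This proves (9).

In case 1, $M=0$ and $\bar K_i=2L_i$. In case 2, $K_i^0\le\langle L\rangle_{2/3}$, so

$$\langle\bar K\rangle_{2/3}^{2/3}\le(1+2^{2/3})\langle L\rangle_{2/3}^{2/3}.$$

Also $\Gamma=n$ and $M=O(n\log 2n)$. ∎

## G. Proof of Lemma 5

In Appendices G and H, $C$ denotes absolute constants that do not depend on $\mu\in(0,1]$.

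*The functions $P_i$.* We can write $P_i=\sqrt{\pi_i}R_i\,\tilde P_i((\theta,u)/R_i)$, where $\tilde P_i$ is locally a sum of at most three products of shifts of $G$ with $\kappa$. Thus $\|P_i'\|\le C\sqrt{\pi_i}$. By (10), the Hessian of $P_i$ has operator norm at most $C\sqrt{\pi_i}/R_i\le Ca_i$.

*The function $S$.* Consider the double sum in $S$, which lies in $[0,1]$.

- Its first two $\theta$-derivatives are bounded by $C\sum_i\pi_i=C$.
- Its $u$-gradient and its mixed derivative have $O(1)$ nonzero entries for each $i$, each of size at most $C\sqrt{\pi_i}$. Their norms are therefore at most $C$.
- Its $u$-Hessian is diagonal, with entries bounded by $C$.

The factor $B(\|u\|^2/4)$ also has bounded gradient and Hessian. The same then holds for $S$ and $\psi(S)$.

*The function $U$.* View $V-\mu\sum_t(1+z_t)A_t$ as a function of $(\theta,u,z_1,\dots,z_T)$ with $|z_t|<1$. For $t\ge1$, the coefficient of $\psi(z_t)$ in $V$ is

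$$-2\int_0^\theta G(\omega-t)^2\,d\omega\in[-2,0].\tag{12}$$

Each $z_t$-derivative is therefore bounded by $C$, and the $z$-Hessian is tridiagonal with bounded entries. Near any point, only $O(1)$ of the functions $G(\theta-t)$ and $B(\theta-t)$ are nonzero. So the $(\theta,u)$-gradient and all Hessian blocks involving $(\theta,u)$ have operator norm at most $C$.

Each $z_t$ depends only on $v_t$ and has bounded gradient and Hessian. The same is true of $\sqrt{1+\|v_t\|^2}$. Finally, $H'$ is the projection onto the ball of radius $2$. By the chain rule, $U'$ is $C$-Lipschitz and $\|U'\|\le C\sqrt T$. Since $\sum_i\sqrt{\pi_i}\le\sqrt n$, the derivative bounds follow.

*The gap.* Cauchy–Schwarz and $|\kappa(y)|\le|y|$ give $|\sum_iP_i|\le\|u\|$, and $H(u)-\|u\|\ge-1/2$. The integrand of $V$ lies in $[-1,1]$. It equals $-1$ for $\omega\le0$ and $1$ for $\omega\ge T+1$, so $V\ge-(T+1)$. Also $0\le(1+z_t)A_t\le4$. Hence $\inf h\ge-CT$, while $h(0)\le T/10$. ∎

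## H. Proof of Lemma 6

Assume $\|h'(x)\|\le\mu/40$.

*Step 1: if $A_t\ge1$, then $z_t\ge3/4$.* By (12) and the monotonicity of $\psi$, every term of $V-\mu\sum_k(1+z_k)A_k$ is nonincreasing in $z_t$. Its $z_t$-derivative is thus $-\mu a$ for some $a\ge A_t\ge1$.

Put $\varrho=\sqrt{1+\|v_t\|^2}$, $\hat v=v_t/\varrho$, $z=z_t$ and $b=10a/\varrho$. Let $\mathbf e$ be the unit vector of coordinate $j_t$. Since $\nabla_{v_t}z=(\mathbf e-z\hat v)/\varrho$, the vector

$$\frac{10}\mu\nabla_{v_t}h=(1+bz)\hat v-b\,\mathbf e$$

has norm at most $1/4$. Its coordinate along $\mathbf e$ gives $b(1-z^2)\le z+1/4$, and so $z\ge-1/4$.

Suppose $z<3/4$. Then $b\le16/7$, which implies $\varrho>4$ and $1+bz\ge3/7$. The part of $\hat v$ orthogonal to $\mathbf e$ has squared norm $1-\varrho^{-2}-z^2\ge3/8$. The displayed vector then has norm at least $\frac37\sqrt{3/8}>\frac14$, a contradiction.

*Step 2: $\psi(S)=1$.* Define

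$$\gamma(\theta)=\sum_{i\in I}\sum_m\sqrt{\pi_i}\,G_{i,m}\,\mathbf e_{i,m}.$$

Then $\|\gamma\|=1$, $\langle\gamma',\gamma\rangle=0$ and $\|\gamma'\|\le C$.

By Appendix G, the $(\theta,u)$-gradient of $\mu\sum_t(1+z_t)A_t$ has norm at most $C\mu$. Hence $\|H'(u)+\sum_i\nabla_uP_i\|\le C\mu$. Since $\|\sum_i\nabla_uP_i\|\le1$, this forces $\|u\|<2$ when $\mu$ is small.

Near $x$ we therefore have $H'(u)=u$ and $\sum_iP_i=-\langle\gamma(\theta),u\rangle$. It follows that

$$\|u-\gamma(\theta)\|\le C\mu\le1/4.\tag{13}$$

Let $y_{i,m}=u_{i,m}/\sqrt{\pi_i}$. If $\psi(8y_{i,m})<1$, then $y_{i,m}<1/8$, and so $G_{i,m}^2\le2(G_{i,m}-y_{i,m})^2+1/32$. Each $i$ has at most two active labels, which gives

$$1-S\le2\|u-\gamma(\theta)\|^2+\frac1{16}\le\frac3{16}.$$

Thus $\psi(S)=1$.

*Step 3: the clock finds an unfinished link.* Suppose $z_T<3/4$, and let $k\ge1$ be the first index with $z_k<3/4$.

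If $z_t\ge1/2$ for some $t>k$, then $A_{t-1}\ge1$, and Step 1 gives $z_{t-1}\ge3/4$. Repeating this argument gives $z_k\ge3/4$, which is false. So $\psi(z_t)=0$ for $t>k$, and $\psi(z_t)=1$ for $t<k$.

Consequently, $\partial_\theta V=-1$ if $\theta\le k-1$, and $\partial_\theta V=1$ if $\theta\ge k+1$. The rest of $\partial_\theta h$ consists of $-\langle\gamma',u-\gamma\rangle$ and the derivative of $-\mu\sum_t(1+z_t)A_t$. By (13), its size is at most $C\mu<1/2$. Hence $|\theta-k|<1$.

Now $A_k\ge\psi(z_{k-1})B(\theta-k)\psi(S)=1$. Step 1 gives $z_k\ge3/4$, a contradiction. ∎

## I. Proof of Lemma 7

Fix the seed of the algorithm. We define a simulated oracle that reveals secrets gradually, starting with none.

*The simulation.* Suppose the revealed chain secrets are $j_1,\dots,j_k$. On a query to component $i$ at $(\theta,u,v)$, do the following in order.

- **(a)** Reveal $j_{k+1}$ if $k<T$, $|\theta-k-1|<2$, and the labels that are already revealed and active at $\theta$ have total weight at least $1/2$. Here label $(i',m)$ has weight $\pi_{i'}$.
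- **(b)** If $i\in I$, reveal the secrets of the at most two labels $(i,m)$ active at $\theta$.

Modify $h_i$ in two ways. Delete from $S$ the terms whose labels were unrevealed before the query. Replace $z_t$ by $0$ whenever $j_t$ is still unrevealed after (a). Return the value and gradient of the modified function.

Since $G\ge0$, its derivative vanishes wherever $G$ does. Inactive labels therefore contribute neither value nor gradient to $P_i$. So the answer depends only on revealed secrets.

*Agreement with the true oracle.* Call a query point, or the output, *lucky* if one of the following holds for a secret that was unrevealed when the point was chosen:

- $z_t\ge1/4$;
- $\|u\|^2\le8$ and $u_{i,m}\ge\sqrt{\pi_i}/16$.

Consider a query that is not lucky. The deleted terms of $S$ vanish near it. So do $\psi(z_t)$ and $\psi(z_t+1/4)$ for $t>k$, and hence so does $A_t$ for $t\ge k+2$.

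The only remaining dependence on an unrevealed secret is through $(1+z_{k+1})A_{k+1}$, when $k<T$. If (a) fires, $z_{k+1}$ is retained. If it does not, then $|\theta-k-1|\ge2$ or $S<1/2$, and $A_{k+1}$ vanishes together with its gradient. In both cases the simulated answer is the true answer.

*Lucky points are rare.* In the simulation, the unrevealed secrets are independent and uniform given the history. At most $16$ coordinates of $v_t/\sqrt{1+\|v_t\|^2}$ reach $1/4$. If $\|u\|^2\le8$, at most $2048/\pi_i$ coordinates of $u$ reach $\sqrt{\pi_i}/16$.

The numbers of blocks and queries are bounded independently of $N$. For large $N$, a union bound shows that with probability at least $3/4$ no query or output is lucky. On this event, the true and simulated runs coincide.

*Counting.* Suppose this event holds, the run takes $Q$ samples, and the output has $z_T\ge3/4$. Then $j_T$ was revealed. So (a) fired at clock values $\theta_1,\dots,\theta_T$ with $|\theta_t-t|<2$.

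A label $(i,m)$ is active only within intervals of length $2R_i$, separated by gaps of length $(T+6)R_i$. At most one of these intervals meets $(-1,T+2)$. The label is thus active at $\theta_t$ for at most $2R_i+5\le7R_i$ values of $t$.

Each firing requires weight $1/2$, and at most $2Q$ labels are ever revealed. By (10),

$$\frac T2\le2Q\cdot7\max_{i\in I}\pi_iR_i\le\frac{112\,Q}\Lambda.$$

This contradicts $Q<\Lambda T/224$. ∎

## J. Proof of Theorem 3

Set

$$\alpha=\frac{80\sqrt\epsilon}\mu,\qquad\sigma=\frac{C_1\alpha}{\ell_f\langle L\rangle_1},\qquad T=\Big\lfloor\frac{\ell_f\langle L\rangle_1\Delta}{C_1^2\alpha^2}\Big\rfloor,\qquad g_i(x)=\frac{n\alpha\sigma}{\ell_f}\,h_i(x/\sigma).$$

For large $C_0$ we have $T\ge1$. The objective is $\Phi(x)=\alpha\sigma h(x/\sigma)$, and $\mathcal G(x)=\alpha h'(x/\sigma)$.

By Lemma 5, $g_i'$ is Lipschitz with constant $n\alpha C_1a_i/(\ell_f\sigma)=L_i$. The initial gap is at most $\alpha\sigma C_1T\le\Delta$. Each $g_i$ is Lipschitz, and $g$ has Lipschitz constant at most

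$$\frac{\alpha C_1(\sqrt T+\sqrt n)}{\ell_f}\le\sqrt{\frac{\langle L\rangle_1\Delta}{\ell_f}}+\frac{C_0\sqrt{n\epsilon}}{\ell_f}.$$

This proves the first claim.

Suppose an algorithm achieves (4) on every instance with at most $\Lambda T/896$ expected samples. By Markov's inequality, with probability at least $3/4$ its output satisfies $\|\mathcal G(\bar x)\|\le2\sqrt\epsilon$, that is, $\|h'(\bar x/\sigma)\|\le\mu/40$. With probability at least $3/4$, it takes fewer than $\Lambda T/224$ samples.

Halt the algorithm before its sample count reaches $\Lambda T/224$. By Lemma 6, the halted algorithm produces $z_T\ge3/4$ with probability at least $1/2$ on every instance. This contradicts Lemma 7. Some instance therefore requires more than $\Lambda T/896$ expected samples, and

$$\Lambda T\ge\frac{\sqrt n\,\langle L\rangle_{2/3}}{\langle L\rangle_1}\cdot\frac{\ell_f\langle L\rangle_1\Delta}{2C_1^2\alpha^2}=\frac{\mu^2}{12800\,C_1^2}\cdot\frac{\sqrt n\,\ell_f\langle L\rangle_{2/3}\Delta}{\epsilon}.$$

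This proves the second claim. ∎
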